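\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\braces}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}

\title{The parallel complexity of deterministic Lagrangian decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian decomposition methods for stochastic mixed-integer and other block-structured problems proceed in rounds. In each round, the subproblems of all $m$ blocks are solved in parallel. We determine how many rounds are needed when every block has $n$ coupling variables. For deterministic methods, inverse polynomial relative accuracy and $m$ polynomial in $n$, the answer is $\min\{mn,\,n^{5/4}\sqrt m\}$ up to logarithmic factors. Since about $mn$ subproblem solves are needed in total, the best worst-case speedup from $m$ processors is about $\max\{1,\sqrt m/n^{1/4}\}$. In particular, for two-stage problems with at most $\sqrt n$ scenarios, no deterministic parallel method beats the best serial method by more than logarithmic factors. The lower bound covers bundle methods, column generation and augmented Lagrangian methods based on simplicial decomposition, with any master problem. The upper bound holds for all $m$ and all linear couplings, and is logarithmic in the accuracy. It comes from a new method whose null steps cut an entropy-minimizing family of measures and whose serious steps rescale each block. Both bounds count subproblem solves only.
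\end{abstract}

\section{Introduction and Background}\label{SecIntro}

We study the number of parallel rounds of subproblem solves needed to compute the Lagrangian bound for
\begin{equation}\label{Primal}
\min_{x,z}\Big\{\sum_{i=1}^m f_i(x_i) : Q_ix_i=z_i,\ x_i\in X_i\ (i=1,\dots,m),\ z\in Z\Big\}.
\end{equation}
Here $X_i$ is nonempty and compact but possibly nonconvex, $f_i$ is continuous, $Q_i$ has $n$ rows, and $Z\subseteq\R^{mn}$ is a linear subspace. In stochastic programming the blocks are scenarios and $Z$ expresses nonanticipativity. The \emph{two-stage} case is $Z=\{z:z_1=\dots=z_m\}$. Pricing the equations $Q_ix_i=z_i$ gives
\begin{equation}\label{Dual}
\zeta^{LD}:=\max_{\omega\in Z^\perp}\phi(\omega),\qquad
\phi(\omega):=\sum_{i=1}^m\phi_i(\omega_i),\qquad
\phi_i(\omega_i):=\min_{x\in X_i}\braces{f_i(x)+\omega_i^\top Q_ix}.
\end{equation}

Methods for~\eqref{Dual} include dual decomposition~\cite{CaroeSchultz}, parallel proximal bundle methods~\cite{Lubin}, Frank--Wolfe progressive hedging (FW-PH)~\cite{FWPH} and column generation~\cite{Kothari}. Our starting point is the method SDM-GS-ALM of Boland, Christiansen, Dandurand, Eberhard and Oliveira~\cite{Boland}. It distributes almost all the work of an iteration, and on the largest reported instance the time per iteration falls nearly in proportion to the number of processors. The analysis in~\cite{Boland} proves convergence without bounding the number of iterations. Once iterations are parallelized this well, their number is what limits the method, and two questions arise.
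\begin{description}
\item[Number of rounds:] Can a better use of the subproblem solutions make the number of iterations independent of the number of blocks?
\item[Attainable speedup:] How much faster is the best method on $m$ processors than the best method on one?
\end{description}

We use the following model. A \emph{call} to block $i$ submits any price $\omega_i\in\R^n$ and receives $(Q_ix,f_i(x))$ for some minimizer $x$ in~\eqref{Dual}. A \emph{round} consists of at most one call to each block. A deterministic method chooses its calls as an arbitrary function of all earlier answers, and its other computation is free. It knows $Z$ and a number $\Lambda\ge1$ such that
\begin{equation}\label{Bounds}
\norm{Q_ix}\le\Lambda,\quad |f_i(x)|\le\Lambda^2\quad(x\in X_i),\qquad \norm{\omega_i^*}\le\Lambda\qquad(i=1,\dots,m)
\end{equation}
for some optimal $\omega^*$. Norms are Euclidean. For $0<\epsilon\le1/2$, let $R(m,n,\Lambda,\epsilon)$ be the least number of rounds in which such a method finds $\omega\in Z^\perp$ with $\phi(\omega)\ge\zeta^{LD}-\epsilon$ on every instance. For linear $f_i$, an iteration of SDM-GS-ALM is one round, whatever the penalty parameter and the number of Gauss--Seidel steps. The other methods named above also fit the model.

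\begin{theorem}\label{Main}
There are absolute constants $c,C>0$ such that the following hold for $m\ge3$.
\begin{enumerate}
\item[(a)] For all $n$, $\Lambda$ and $\epsilon$,
\[
R(m,n,\Lambda,\epsilon)\le C\min\braces{mn,\ n^{5/4}\sqrt m\,\ln^2(mn)}\,\ln(mn\Lambda/\epsilon).
\]
\item[(b)] If $n\ge C$, then already on two-stage instances with linear objectives,
\[
R(m,n,n,1/3)\ge c\,n\min\braces{m,\ \sqrt n/\ln n}.
\]
\item[(c)] If $n\ge C\ln^6(mn)$, then already on multistage instances with linear objectives,
\[
R(m,n,n,1/3)\ge\frac{\min\{mn,\ n^{5/4}\sqrt m\}}{(C\ln(mn))^{1+3\ln m/(2\ln n)}}.
\]
\end{enumerate}
\end{theorem}

For $m$ polynomial in $n$, parts (a) and (c) agree up to logarithmic factors. More generally, they agree up to a factor $(mn)^{o(1)}$ whenever $n$ grows faster than every power of $\ln m$.

The closest earlier result concerns the serial problem. Dong, Jiang, Lee, Padmanabhan and Ye~\cite[Problem~3.1, Theorem~4.10]{Dong} minimize a linear function over the intersection of an affine subspace with a product of convex bodies of total dimension $D$. Suppose the bodies lie in balls of radius $r_1$ and contain balls of radius $r_0$ around a feasible point. Then $O(D\ln(Dr_1/(r_0\epsilon)))$ calls to the bodies' separation oracles suffice \emph{in total} for relative accuracy $\epsilon$; see~\cite{Ghadiri} for a weighted version. Applied to truncated hypographs of the $\phi_i$, this solves~\eqref{Dual} with $O(mn\ln(mn\Lambda/\epsilon))$ calls. Conversely, $\Omega(mn)$ calls are necessary for $\Lambda=n$ and $\epsilon=1/3$, because $Z=\{0\}$ gives $m$ independent concave maximization problems in dimension $n$ (see~\cite{NY} and~\cite[Theorem~1.3]{Dong}). Dividing by the bounds of Theorem~\ref{Main} answers the second question.

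\begin{corollary}\label{Speedup}
Let $m\le n^{O(1)}$, $\Lambda=n$ and $\epsilon=1/3$. Up to factors polylogarithmic in $n$, the ratio of the optimal number of serial calls to the optimal number of rounds is $\max\{1,\sqrt m/n^{1/4}\}$. For two-stage problems with $m\le\sqrt n/\ln n$, this ratio is $O(\ln n)$.
\end{corollary}

The term $mn$ in part (a) is classical. It is the bound for the center of gravity method applied to $\phi$, which ignores the blocks~\cite{NY}. We know of no smaller general bound for deterministic methods that is polynomial in $n$ and $\ln(1/\epsilon)$. Interior point decomposition~\cite{Necoara,NN} needs self-concordant barriers for the blocks. When only oracles are available, these are estimated by random sampling at a high polynomial cost in $n$, as discussed in~\cite{Dong}. The bounds for Frank--Wolfe and dual subgradient schemes~\cite{Dubois,Gidel} are polynomial in $1/\epsilon$ or involve condition numbers.

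The best lower bound we know of in our model is the single-block bound of order $n\ln(1/\epsilon)$~\cite{NY}. Lower bounds for parallel convex minimization~\cite{Nemirovski,BalkanskiSinger,DiakonikolasGuzman,BubeckEtAl} concern many simultaneous queries to one function, and those in~\cite{ZhangSun} concern particular multistage algorithms. Our construction uses the resisting oracles of~\cite{NY} and a chain of hidden random vectors as in~\cite{Nemirovski}. It also uses the fact, central to~\cite{BaranyFuredi}, that polynomially many points of a ball span a very thin body. Its new feature is that every link of the chain costs $\Omega(n)$ rounds, although the links share the coordinates that cause this delay.

Section~\ref{SecFramework} puts~\eqref{Dual} in conic form and derives a serious step condition. Section~\ref{SecAlg} gives the method and proves part (a). Section~\ref{SecLower} constructs the instances for parts (b) and (c), and Section~\ref{SecConclusion} lists what remains open. Standard tools are collected in Appendix~\ref{App}.

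\section{A conic framework with serious steps}\label{SecFramework}

Replacing $Q_i$, $f_i$, $\omega$ and $\epsilon$ by $Q_i/\Lambda$, $f_i/\Lambda^2$, $\omega/\Lambda$ and $\epsilon/\Lambda^2$, we assume $\Lambda=1$. Let $d:=n+2$. Let $K_i\subset\R^d$ be the closed convex cone generated by the vectors $(Q_ix,-1,f_i(x))$, $x\in X_i$, and $(r,0,1)$, $\norm r\le1$. Its dual cone is
\[
K_i^*=\braces{(\omega_i,t,\beta):\ \norm{\omega_i}\le\beta,\ \ t\le\beta f_i(x)+\omega_i^\top Q_ix\ \text{ for all }x\in X_i}.
\]
One call, at the price $\omega_i/\beta$ (or at any price if $\beta=0$), suffices to \emph{test} a vector $v=(\omega_i,t,\beta)$. The test either confirms $v\in K_i^*$ or returns $u\in K_i$ with $\ip uv<0$.

Let $\A$ be the affine space of pairs $(a,b)$ with $a_i=(z_i,-1,s_i)$ and $b_i=(\omega_i,t_i,1)$, where $z\in Z$, $\omega\in Z^\perp$ and $s,t\in\R^m$. Its direction space has the form $L\times L^\perp$. Consequently $\ip ab=\sum_i(s_i-t_i)$ is an affine function on $\A$.

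Put $\Gamma:=10^9md$. For $\mu>0$, call $(a,b)\in\A$ \emph{$\mu$-central} if $\ip ab\le\mu\Gamma$ and there are invertible matrices $S_i$ with
\begin{equation}\label{Central}
\norm{S_ip}\le\ip p{b_i}\quad(p\in K_i),\qquad
\mu\norm{S_i^{-\top}q}\le\ip{a_i}q\quad(q\in K_i^*).
\end{equation}
Thus $a_i\in K_i$ and $b_i\in K_i^*$, and the two cones contain ellipsoids of reciprocal shape around these points.

\begin{lemma}\label{LemStart}
The pair $a_i=(0,-1,6)$, $b_i=(0,-4,1)$ is $\frac12$-central with $S_i=I/2$. For every $\mu$-central pair, the $\omega$-part of $b$ satisfies $\phi(\omega)\ge\zeta^{LD}-\mu\Gamma$.
\end{lemma}
\begin{proof}
The inequality $\norm p/2\le\ip p{b_i}$ holds on the generators of $K_i$, hence on $K_i$. For $q=(\omega_i,t,\beta)\in K_i^*$ we have $t\le2\beta$, so $\norm q\le2\beta+|t|\le6\beta-t=\ip{a_i}q$. Also $\ip ab=10m$.

For any central pair, $b_i\in K_i^*$ gives $\phi(\omega)\ge\sum_it_i$. Pairing $a_i\in K_i$ with $(\omega_i^*,\phi_i(\omega_i^*),1)\in K_i^*$ and summing gives $\zeta^{LD}\le\sum_is_i$.
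\end{proof}

It therefore suffices to pass from a $\mu$-central pair to a $\frac\mu2$-central one. We call this a \emph{stage}. At the start of a stage we change coordinates by $p\mapsto S_ip/\mu$ on the primal side and $q\mapsto S_i^{-\top}q$ on the dual side. This preserves the duality of the cones, the orthogonality of the two direction spaces and the ability to test. It reduces the stage to the case $\mu=1$, $S_i=I$. If $\ip ab\le\Gamma/2$, the pair is already $\frac12$-central. So we assume throughout a stage that
\begin{equation}\label{Normal}
\norm p\le\ip p{b_i}\ \ (p\in K_i),\qquad \norm q\le\ip{a_i}q\ \ (q\in K_i^*),\qquad \Gamma/2<\ip ab\le\Gamma .
\end{equation}
In particular, $\norm{a_i},\norm{b_i}\le\ip{a_i}{b_i}\le\Gamma$.

The affine space $\A_0:=\{(a',b')\in\A:\ip{a'}{b'}=0\}$ is nonempty. Otherwise the pairing would be constant on $\A$, which forces $b\in L^\perp$ and $a\in L$, and hence $\ip ab=0$.

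During the stage we maintain compact convex outer approximations $O_i$ of the sets
\[
C_i:=\braces{(p,q)\in K_i\times K_i^*:\ \ip p{b_i}\le1,\ \ip{a_i}q\le1}.
\]
They only shrink, starting from
\begin{equation}\label{InitialOuter}
O_i=\braces{(p,q):\ \norm p\le\ip p{b_i}\le1,\ \ \norm q\le\ip{a_i}q\le1}.
\end{equation}
Let $\B$ be the unit ball of $\R^d$, and put $\eta:=\Gamma^{-4}$ and $O_i^\eta:=O_i+\eta(\B\times\B)$.

A \emph{family on $O$} is a tuple $\nu=(\nu_1,\dots,\nu_m)$ of nonnegative measures, with $\nu_i$ supported on $O_i$, whose masses $M_i$ sum to $\Gamma$. Families on $O^\eta$ are defined in the same way. Set
\begin{equation}\label{DefF}
F(\nu):=\sup\ \sum_{i=1}^m\int\Big(\ip p{b_i'}+\ip{a_i'}q-4\norm{J_ip}-4\norm{(I-J_i)q}\Big)\,d\nu_i(p,q),
\end{equation}
where the supremum is over $(a',b')\in\A_0$ and symmetric matrices $0\preceq J_i\preceq I$. The function $F$ is convex and weakly lower semicontinuous. Our \emph{serious step condition}, which can be checked without any call, is
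\begin{equation}\label{SSC}
\min\braces{F(\nu):\ \nu\text{ is a family on }O}>-\Gamma/2 .
\end{equation}

\begin{lemma}\label{LemSerious}
If~\eqref{SSC} holds, a $\frac12$-central pair and its matrices can be found without further calls.
\end{lemma}
\begin{proof}
The families on $O$ form a weakly compact convex set. The sum in~\eqref{DefF} is linear in $\nu$, concave in $(a',b',J)$, and continuous in each. By Sion's minimax theorem~\cite{Sion}, some $(a',b',J)$ makes it larger than $-\Gamma/2$ for all families. Such a triple is determined from the known sets $O_i$. Taking point masses shows that the integrand exceeds $-\frac12$ on every $O_i$.

Apply this to $(p,0)\in C_i$ with $\ip p{b_i}=1$. By homogeneity,
\[
\ip p{b_i'}\ge4\norm{J_ip}-\tfrac12\ip p{b_i}\qquad(p\in K_i).
\]
Let $(a^+,b^+)$ be the midpoint of $(a,b)$ and $(a',b')$, and put $S_i:=2J_i+I/4$. Then~\eqref{Normal} gives
\[
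\ip p{b_i^+}\ge2\norm{J_ip}+\norm p/4\ge\norm{S_ip}\qquad(p\in K_i).
\]
In the same way, for $q\in K_i^*$,
\[
\ip{a_i^+}q\ge\norm{(2(I-J_i)+I/4)q}\ge\tfrac12\norm{S_i^{-1}q}.
\]
The last step holds in an eigenbasis of $J_i$, because $(2j+\frac14)(2-2j+\frac14)\ge\frac12$ for $j\in[0,1]$. Finally, $\ip{a^+}{b^+}=\ip ab/2\le\Gamma/2$, since the pairing is affine on $\A$.
\end{proof}

If~\eqref{SSC} fails, the outer approximations must conflict substantially with the duality of $K_i$ and $K_i^*$. To measure this, write $(\bar p_i,\bar q_i):=\int(p,q)\,d\nu_i$ and
\begin{equation}\label{DefV}
V_i:=\max\Big\{-\Big\langle\int\chi\,p\,d\nu_i,\ \int\chi'q\,d\nu_i\Big\rangle:\ \chi,\chi'\text{ measurable with values in }[0,1]\Big\}.
\end{equation}
The maximum is attained, since each integral ranges over a compact set. We have $V_i\ge(-\ip{\bar p_i}{\bar q_i})_+$, and $V_i=0$ if $\nu_i$ is supported on $C_i$. With the convention $0/0=0$, put
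\[
E(\nu):=\sum_iV_i/M_i,\qquad N(\nu):=\sum_i\big(-\ip{\bar p_i}{\bar q_i}\big)_+ .
\]

\begin{lemma}\label{LemSplit}
Let $\nu$ be a family on $O^\eta$, and let
$W_i:=\min_{0\preceq J\preceq I}\int(\norm{Jp}+\norm{(I-J)q})\,d\nu_i$. Then
\[
W_i\le2M_i^{1/2}\big(2d\,|\ip{\bar p_i}{\bar q_i}|+8d\,V_i\big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and let $P=\int pp^\top d\nu$ and $P'=\int qq^\top d\nu$. Two functions with values in $[-1,1]$ can be written as $2\chi-1$ and $2\chi'-1$, where $\chi$ and $\chi'$ take values in $[0,1]$. The identity
\[
(2\chi-1)(2\chi'-1)=1-2\chi(1-\chi')-2(1-\chi)\chi'
\]
shows that
\[
\iint\ip p{q'}\,(2\chi(p,q)-1)(2\chi'(p',q')-1)\,d\nu(p,q)\,d\nu(p',q')\le\ip{\bar p}{\bar q}+4V .
\]
Apply Grothendieck's inequality (Lemma~\ref{LemTools}(i)) to the kernel $\ip p{q'}$, with the vectors $p$ and $q'$ themselves as test functions. Their norms are at most $1+\eta$, so
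\[
\operatorname{tr}(PP')=\iint\ip p{q'}^2\,d\nu\,d\nu\le2\big(|\ip{\bar p}{\bar q}|+4V\big).
\]
For $t>0$, let $J$ be the orthogonal projector onto the eigenspaces of $P$ with eigenvalues at most $t$. Then $\operatorname{tr}(JP)\le dt$ and $I-J\preceq P/t$. By the Cauchy--Schwarz inequality,
\[
W^2\le2M\big(dt+\operatorname{tr}(PP')/t\big).
\]
The infimum of the right side over $t$ is $4M(d\operatorname{tr}(PP'))^{1/2}$.
\end{proof}

\begin{proposition}\label{PropWitness}
If $\nu$ is a family on $O^\eta$ with $F(\nu)\le-\Gamma/3$, then $E(\nu)\ge m$ or $N(\nu)\ge\Gamma/50$.
\end{proposition}
\begin{proof}
Since $F(\nu)<\infty$, the affine function $\ip{\bar p}{b'}+\ip{a'}{\bar q}$ has a constant value $\theta_0$ on $\A_0$, and
\[
F(\nu)=\theta_0-4\sum_iW_i .
\]
Let $\theta_1$ be the value of the same function at $(a,b)$. By~\eqref{InitialOuter} and $\norm{a_i},\norm{b_i}\le\Gamma$, we have $-1\le\theta_1\le3\Gamma$.

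Constancy on $\A_0$ means that, for some $\tau\in\R$, this function equals $\theta_0+\tau\ip{a'}{b'}$ on all of $\A$. Hence $\theta_1-\theta_0=\tau\ip ab$. Comparing linear parts gives $\bar p-\tau a'\in L$ and $\bar q-\tau b'\in L^\perp$ for all $(a',b')\in\A$. For $(a',b')\in\A_0$, the orthogonality of these two vectors gives
\begin{equation}\label{Identity}
\ip{\bar p}{\bar q}=\tau\theta_0=\theta_0(\theta_1-\theta_0)/\ip ab .
\end{equation}

Suppose that $E<m$ and $N<\Gamma/50$. By~\eqref{Identity}, $\ip{\bar p}{\bar q}\le\theta_1^2/(4\ip ab)\le4.5\,\Gamma$. Therefore
\[
\sum_i|\ip{\bar p_i}{\bar q_i}|=\ip{\bar p}{\bar q}+2N\le5\Gamma .
\]
Lemma~\ref{LemSplit} and H\"older's inequality now yield
\begin{align*}
\sum_iW_i&\le2\sum_iM_i^{1/2}\big(2d|\ip{\bar p_i}{\bar q_i}|\big)^{1/4}+2\sum_iM_i^{3/4}(8dV_i/M_i)^{1/4}\\
&\le2\Gamma^{1/2}(10md\,\Gamma)^{1/4}+2\Gamma^{3/4}(8md)^{1/4}
\le7\,\Gamma\,(md/\Gamma)^{1/4}\le\Gamma/24 .
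\end{align*}
It follows that $\theta_0\le-\Gamma/6$. Then~\eqref{Identity} gives $\ip{\bar p}{\bar q}\le-(\Gamma/6-1)/6<-\Gamma/50$, which contradicts $N<\Gamma/50$.
\end{proof}

One test turns any such conflict into a cut.

\begin{lemma}\label{LemCut}
Let $\nu$ be a family on $O^\eta$, and let $\chi,\chi'$ give a value $V>0$ in~\eqref{DefV}. One test of block $i$ yields an affine function $\sigma$, depending on $p$ alone or on $q$ alone, such that $\norm{\nabla\sigma}\le1$, $\sigma\ge0$ on $C_i$, and
\[
\min\Big\{\int\chi\sigma\,d\nu_i,\ \int\chi'\sigma\,d\nu_i\Big\}\le-\frac V{4M_i}.
\]
\end{lemma}
\begin{proof}
Let $y=\int\chi'q\,d\nu_i$, so that $\norm y\le2M_i$. Let $\lambda=V/(2M_i)$, and test $y+\lambda b_i$.

If this vector lies in $K_i^*$, then $\ip py\ge-\lambda\ip p{b_i}\ge-\lambda$ on $C_i$. Take $\sigma=(\ip py+\lambda)/(2M_i)$. Then
\[
\int\chi\sigma\,d\nu_i\le(-V+\lambda M_i)/(2M_i)=-V/(4M_i).
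\]

Otherwise we obtain $u\in K_i$ with $\ip u{y+\lambda b_i}<0$. By~\eqref{Normal} we can scale $u$ so that $\ip u{b_i}=1$, and then $\norm u\le1$. Take $\sigma=\ip uq$. Then $\int\chi'\sigma\,d\nu_i=\ip uy<-\lambda$.
\end{proof}

\section{Main algorithm}\label{SecAlg}

It remains to choose the family that is cut in a null step. For a finite measure $\nu$ with density $\varrho$ with respect to a probability measure $\pi$, let
\[
H(\nu\,|\,\pi):=\int(\varrho\ln\varrho-\varrho+1)\,d\pi\ge0,
\]
and let $H=\infty$ if there is no density. From now on $\pi$ is the uniform distribution on $2\B\times2\B$. Put $\kappa^2:=2\ln(1/\eta)$. For $j=0,\dots,\lceil\log_2\sqrt d\,\rceil$, let $\delta_j:=2^j/\sqrt d$, and let $G_j$ be the centered Gaussian distribution on $\R^{2d}$ with covariance $(\delta_j/\kappa)^2I$. Note that $\sum_j\delta_j^2<6$.

The \emph{master problem} is to minimize
\begin{equation}\label{Master}
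\Phi(\nu,\nu'):=\sum_{i=1}^m\Big[H(\nu_i'\,|\,\pi)+H(\nu_i\,|\,\pi)+\sum_jd\,\delta_j^2\,H(\nu_i*G_j\,|\,G_j)\Big]
\end{equation}
over families $\nu,\nu'$ on $O^\eta$ such that $F(\nu)\le-\Gamma/3$ and each $\nu_i'$ has the same mass and first moment as $\nu_i$.

Each term records a different kind of progress. The first responds to a cut through the barycenter of a block, the second to a cut that removes much mass, and the third to a cut that removes little mass but does so deeply. Minimizing entropy subject to moments is classical~\cite{Csiszar,BubeckEldan}. The use of Gaussian smoothing to convert a margin into relative entropy is borrowed from learning theory~\cite{Langford}.

\begin{algorithm}[H]
\caption{Lagrangian decomposition with entropic null steps.}\label{Alg}
\begin{algorithmic}[1]
\State Set $\mu\gets1/2$ and take $(a,b)$ and the $S_i$ from Lemma~\ref{LemStart}
\While{$\mu\Gamma>\epsilon$}
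  \State Pass to the normalized coordinates of the stage
  \If{$\ip ab>\Gamma/2$}
    \State Initialize the $O_i$ by~\eqref{InitialOuter}
    \While{condition~\eqref{SSC} fails} \Comment{null step}
      \State Let $(\nu,\nu')$ solve the master problem
      \For{$i=1,\dots,m$ in parallel}
        \State If $V_i>0$, get $\sigma_i$ from Lemma~\ref{LemCut} with $\chi,\chi'$ attaining $V_i$ \label{LineA}
        \State If $\ip{\bar p_i}{\bar q_i}<0$, get $\sigma_i'$ from Lemma~\ref{LemCut} with $\chi=\chi'=1$ \label{LineB}
        \State Add the inequalities $\sigma_i\ge0$, $\sigma_i'\ge0$ so obtained to $O_i$
      \EndFor
    \EndWhile
    \State Update $(a,b)$ and the $S_i$ by Lemma~\ref{LemSerious} \Comment{serious step}
  \EndIf
  \State Return to the original coordinates and set $\mu\gets\mu/2$
\EndWhile
\State \textbf{return} the $\omega$-part of $b$
\end{algorithmic}
\end{algorithm}

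\begin{lemma}\label{LemRange}
If~\eqref{SSC} fails, the master problem has a solution, and its value is $O(md^2\ln^2(md))$. In any solution, every nonzero $\nu_i'$ has a log-concave density.
\end{lemma}
\begin{proof}
Take a family on $O$ with $F\le-\Gamma/2$, and convolve each measure with the uniform distribution on $\eta(\B\times\B)$. First moments do not change, and $F$ increases by at most $8\eta\Gamma$. So the resulting family $\nu$ is feasible together with $\nu'=\nu$.

The density of $\nu_i$ with respect to $\pi$ is at most $M_i(2/\eta)^{2d}$. Hence
\[
H(\nu_i\,|\,\pi)\le1+M_i\big(\ln\Gamma+2d\ln(2/\eta)\big).
\]
The translate of $G_j$ by $w\in2\B\times2\B$ has relative entropy $\norm w^2\kappa^2/(2\delta_j^2)\le4\kappa^2/\delta_j^2$ with respect to $G_j$. By convexity,
\[
H(\nu_i*G_j\,|\,G_j)\le1+M_i\big(\ln\Gamma+4\kappa^2/\delta_j^2\big).
\]
There are $O(\ln d)$ scales, so $\Phi(\nu,\nu)=O(\Gamma d\ln^2\Gamma)$. A minimizer exists because the feasible set is weakly compact and $\Phi$ is weakly lower semicontinuous.

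In a solution, a nonzero $\nu_i'$ has a density, so its barycenter is interior to the convex body $O_i^\eta$. By Lemma~\ref{LemTools}(ii), some measure $\nu_i''$ with log-affine density on $O_i^\eta$ has the same mass and first moment. The difference $H(\nu_i'\,|\,\pi)-H(\nu_i''\,|\,\pi)$ then equals $\int\ln(d\nu_i'/d\nu_i'')\,d\nu_i'$. This is positive unless $\nu_i'=\nu_i''$.
\end{proof}

\begin{lemma}\label{LemProgress}
Let $(\nu,\nu')$ and $(\nu^+,\nu'^+)$ be the master solutions in two consecutive null steps of a stage, with values $\Phi$ and $\Phi^+$. Then:
\begin{enumerate}
\item[(i)] $\Phi^+-\Phi\ge\sqrt d\,E(\nu)/16-1/32$;
\item[(ii)] $\Phi^+-\Phi\ge M_i/(2e)$ for every $i$ with $\ip{\bar p_i}{\bar q_i}\le-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The feasible set is convex and shrinks. So the midpoint of the two solutions is feasible in the earlier problem, and its value $\Phi^{\rm mid}$ is at least $\Phi$. Hence
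\[
\Phi^+-\Phi\ge\Phi^++\Phi-2\Phi^{\rm mid}.
\]
The right side is a sum of nonnegative convexity gaps, one for each term of~\eqref{Master}. We bound them by Lemma~\ref{LemGap}. Note that the new cuts are at least $-\eta$ on the supports of $\nu_i^+$ and $\nu_i'^+$.

(i) Let $V_i>0$, and put $Y=(-\sigma_i-\eta)_+$. The gap of $H(\nu_i\,|\,\pi)$ is at least $\frac12\nu_i\{Y>0\}$. For the halfspace $A_j=\{Y\ge\delta_j\}$, Gaussian symmetry and the Gaussian tail bound give
\[
(\nu_i*G_j)(A_j)\ge\tfrac12\nu_i(A_j),\qquad(\nu_i^+*G_j)(A_j)\le e^{-\kappa^2/2}M_i^+=\eta M_i^+ .
\]
The gaps of block $i$ therefore sum to at least
\[
\tfrac14\Big(\nu_i\{Y>0\}+\sum_jd\,\delta_j^2\,\nu_i(A_j)\Big)-9d\eta M_i^+ .
\]
Since $\sigma_i(0)\ge0$, we have $Y\le2$ on the support of $\nu_i$. The largest $\delta_j$ is at least $1$, so on this support
\[
Y\le\delta_0\mathbf 1_{\{Y>0\}}+\sum_j\delta_j\mathbf 1_{A_j}.
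\]
Also $\sqrt d\,\delta_0=1$ and $\sqrt d\,\delta_j\le d\,\delta_j^2$. The expression in parentheses is thus at least $\sqrt d\int Y\,d\nu_i$. By Lemma~\ref{LemCut}, $\int Y\,d\nu_i\ge V_i/(4M_i)-\eta M_i$. Now sum over $i$ and use $10d\eta\Gamma\le1/32$.

(ii) By Lemma~\ref{LemCut}, the value of $\sigma_i'$ at the common barycenter of $\nu_i$ and $\nu_i'$ is at most $-1/(4M_i^2)<-\eta$. Since $\nu_i'$ is log-concave, Lemma~\ref{LemTools}(iii) gives $\nu_i'\{\sigma_i'<-\eta\}\ge M_i/e$. The measure $\nu_i'^+$ vanishes on this set. So the gap of $H(\nu_i'\,|\,\pi)$ is at least $M_i/(2e)$.
\end{proof}

\begin{proposition}\label{PropStage}
A stage has $O\big((d^{3/2}+d^{5/4}\sqrt m)\ln^2(md)\big)$ null steps.
\end{proposition}
\begin{proof}
Let $M^*:=d^{3/4}\sqrt m$. We claim that between consecutive null steps the master value rises by at least $\min\{m\sqrt d,M^*\}/32$.

If $E\ge m$, the claim follows from Lemma~\ref{LemProgress}(i). If some block has $M_i\ge M^*$ and $\ip{\bar p_i}{\bar q_i}\le-1$, it follows from Lemma~\ref{LemProgress}(ii).

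In the remaining case, $N\ge\Gamma/50$ by Proposition~\ref{PropWitness}, and the blocks with $M_i\ge M^*$ contribute at most $m$ to $N$. The other blocks then have $\sum V_i\ge\Gamma/50-m\ge md$. So $\sqrt d\,E\ge md^{3/2}/M^*=M^*$, and Lemma~\ref{LemProgress}(i) applies again.

The master value is nonnegative and is $O(md^2\ln^2(md))$ by Lemma~\ref{LemRange}. The bound follows.
\end{proof}

\subsection{Parallelization and workload}

Calls occur only in Lines~\ref{LineA} and~\ref{LineB}. A null step therefore takes two rounds, and a serious step takes none.

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
By Lemmas~\ref{LemStart} and~\ref{LemSerious}, Algorithm~\ref{Alg} returns a solution of the required accuracy after $O(\ln(mn\Lambda/\epsilon))$ stages. For $m\ge\sqrt n$, Proposition~\ref{PropStage} bounds each stage by $O(n^{5/4}\sqrt m\ln^2(mn))$ rounds.

For any $m$, one round gives the value and a supergradient of $\phi$. The center of gravity method~\cite{NY} on $\{\omega\in Z^\perp:\norm{\omega_i}\le\Lambda\text{ for all }i\}$ therefore needs $O(mn\ln(mn\Lambda/\epsilon))$ rounds. This is the smaller of the two claimed bounds when $m<\sqrt n$.
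\end{proof}

\begin{remark}
The master problem is a convex program over measures. We do not claim that it can be solved in polynomial time. Algorithm~\ref{Alg} shows how few rounds of subproblem answers suffice to determine a solution.
\end{remark}

\section{Worst-case instances and lower bounds}\label{SecLower}

The basic instance is a chain of about $\sqrt n$ blocks. Each block maps one secret address to the next. When its input address becomes known, it withholds its output address for $\Omega(n)$ further rounds. Calls made to it earlier are of almost no use: they weaken the final dual certificate by only about $1/\sqrt n$, so the losses along the whole chain remain bounded.

To use more blocks, we run $\ell$ chains one after another. Each is hidden among $\Theta(\ell)$ alternatives, so that premature work is unlikely to involve a chain that is actually used. This multiplies the number of rounds by $\ell$ and the number of blocks by about $\ell^2$, and the step can be repeated.

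Put
\[
h=\lfloor\sqrt n\rfloor,\quad n_u=\lfloor n/2\rfloor,\quad P=\lfloor n_u/4\rfloor,\quad
\rho=4\sqrt{\ln(mn)},\quad s=\lceil100\ln(mn)\rceil .
\]
Let $T\ge0$, $k\ge1$ and $\ell\ge1$ be integers, and let $\Delta=96\ell^2s$. We assume that
\begin{equation}\label{Params}
8\rho^2k\le h,\qquad T\Delta+1\le\sqrt n/8,\qquad
m\ge\begin{cases}k+2&\text{if }T=0,\\4k\Delta^T&\text{if }T\ge1.\end{cases}
\end{equation}

\subsection{Variables and blocks}

The first $P\bar t$ rounds are divided into $\bar t:=k\ell^T$ \emph{phases} of $P$ rounds each. Take a rooted tree of depth $T$ in which every internal node has $\Delta$ children, indexed by $(j,r,\gamma)\in[\ell]\times[s]\times[96\ell]$. Every node $v$ has an interval $(t_0(v),t_1(v)]$ of phases, and the root has $(0,\bar t\,]$. The interval of an internal node is split into $\ell$ consecutive equal \emph{segments}, and the child $(j,r,\gamma)$ receives the $j$th. A leaf thus has $k$ phases.

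A \emph{slot} is a vector variable in $\R^h$ carrying a label $t\in\{0,\dots,\bar t\}$. Each node $v$ has a \emph{port}, which consists of a scalar $\lambda_v$ and two slots labeled $t_0(v)$ and $t_1(v)$. A leaf also has one slot for each label strictly between these, and a variable $u\in\R^{n_u}$. There are four kinds of blocks.
\begin{itemize}
\item The \emph{cap} is attached to the root and uses its port.
\item A \emph{router} is attached to each internal node. It uses the ports of that node and of its children.
\item A \emph{link of time $t$} is attached to each leaf $v$, for each $t\in(t_0(v),t_1(v)]$. It uses $\lambda_v$, $u$ and the leaf's slots $t-1$ and $t$.
\item An \emph{anchor} is attached to each leaf and uses its variable $u$.
\end{itemize}
Each block has its own copies of its variables, $Q_i=I$, and $Z$ requires all copies of a variable to agree. The cap has cost $-\lambda_{\rm root}$. All other costs are zero.

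To make $Z$ a nonanticipativity subspace, regard the ports of the children of $v$ as decisions taken at $v$. The additional variables of a leaf are decided at that leaf, and the root's port is decided at the root. Give each block copies of all decisions taken at its node and at the ancestors of that node. Copies that a block does not use range freely over $[-1,1]$ and play no further role. By~\eqref{Params}, a block has at most
\[
(T\Delta+1)(2h+1)+kh+n_u\le n
\]
coordinates, and there are at most $m$ blocks. We pad with unused coordinates and with blocks that use no variables. For $T=0$, all blocks share all variables and the problem is two-stage.

\subsection{The resisting oracle}

Fix a deterministic method. We may assume that it calls every block in every round. The oracle makes the following random choices, each with fresh randomness.
\begin{itemize}
\item The \emph{address} $\alpha_t$ is uniform in $\{\pm1\}^h$. It is drawn at the end of phase $t$, and $\alpha_0$ is drawn at the start.
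\item For an internal node $v$, the indices $\gamma_v(j,r)$, $r\in[s]$, are independent and uniform in $[96\ell]$. They are drawn just before segment $j$ of $v$ begins. The children $(j,r,\gamma_v(j,r))$ are called \emph{chosen}.
\item In the $r$th round of phase $t$, each link of time $t$ draws a vector $w_r$ after seeing its price. It is uniform among the vectors of norm $\sqrt{n_u}$ orthogonal to $w_1,\dots,w_{r-1}$ and to the $u$-parts of the $r$ prices the link has received in this phase. These vectors form a sphere in a subspace of dimension at least $n_u/2$. For this link put $g:=n_u^{-1}\sum_{r=1}^Pw_r$. Then $\ip g{w_r}=1$ and $\norm g\le\frac12$.
\end{itemize}

At a given moment, a slot with label $t$ is \emph{filled} in either of two cases: $\alpha_t$ has been drawn and the slot equals $\alpha_t$, or $\alpha_t$ has not been drawn and the slot has norm at most $\rho$. The current \emph{offer} of a block consists of $0$ and the following points.
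\begin{itemize}
\item Cap: $\lambda_{\rm root}=1$ and both slots are filled.
\item Router at $v$: $\lambda_v=1$, and for each $(j,r)$ exactly one child $(j,r,\gamma)$ has $\lambda=1$. We require $\gamma=\gamma_v(j,r)$ if this index has been drawn. The slots of ports with $\lambda=1$ are filled, independently of each other. All other ports are zero.
\item Link of time $t$: $\lambda_v=1$ and both slots are filled. Before phase $t$, the vector $u$ is arbitrary with $\norm u\le\rho$. In round $r$ of phase $t$, $u=w_r$. Afterwards, $u=0$.
\item Anchor: no further points.
\end{itemize}
The oracle answers a call with a point that minimizes cost plus price over the current offer and the block's earlier answers. Ties are broken in favor of the earliest answer.

After all draws, the offer of each block other than an anchor contains exactly one nonzero point, its \emph{final point}. In instance $\mathcal I_1$, the set $X_i$ consists of $0$, the answers of block $i$ and its final point, if it has one. Instance $\mathcal I_0$ is the same, except that the final point of the cap is not included.

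\begin{lemma}\label{LemGood}
With positive probability, all of the following hold.
\begin{enumerate}
\item[(G1)] If $y$ is the part of a price or an answer in a slot with label $t$, and the call precedes the drawing of $\alpha_t$, then $|\ip{\alpha_t}y|\le\rho\norm y$.
\item[(G2)] If a link is called before its phase, and $y$ and $u$ are the $u$-parts of the price and the answer, then $|\ip{w_r}y|\le\rho\norm y$ for all $r$, and $|\ip gu|\le\rho^2/\sqrt{n_u}$.
\item[(G3)] Each answer of a router agrees with at most $s/16$ of the indices $\gamma_v(j,r)$ drawn after it.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the history up to and including the call in question. By Hoeffding's inequality, an instance of (G1) fails with probability at most $2e^{-\rho^2/2}$.

By Lemma~\ref{LemTools}(iv), for a vector $y$ fixed in advance, the conditional expectation of $e^{\ip{w_r}y}$ given the past is at most $e^{\norm y^2}$. So an instance of the first inequality in (G2) fails with probability at most $2e^{-\rho^2/4}$. Multiplying these conditional bounds over $r$ shows that $\ip gu$ is sub-Gaussian with variance parameter $2P\rho^2/n_u^2\le\rho^2/(2n_u)$. So the second inequality fails with probability at most $2e^{-\rho^2}$.

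The count in (G3) is binomial with mean at most $s/96$. It exceeds $s/16$ with probability at most $(e/6)^{s/16}\le2^{-s/16}$.

Each of these probabilities is at most $2(mn)^{-4}$. There are at most $mP\bar t\le m^2n$ calls and at most $5n$ events per call. A union bound finishes the proof.
\end{proof}

Fix an outcome satisfying (G1)--(G3).

\begin{lemma}\label{LemValid}
Every answer is optimal for its subproblem in both $\mathcal I_0$ and $\mathcal I_1$.
\end{lemma}
\begin{proof}
Fix a call. Its answer is at least as good as $0$, as all earlier answers and as the current offer. It suffices to turn any nonzero point of a later offer into a point of the current offer without increasing the objective.

Suppose a slot holds an address drawn after the call, and let $y$ be its price. Replace the address by a minimizer of $\ip y\cdot$ on the ball of radius $\rho$. By (G1), the objective does not increase. The selection of children by a router needs no change, since the requirements on it only become stricter with time.

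For a link called before its phase, replace $u$ in the same way, using (G2). For a link called in round $r$ of its phase, the later value of $u$ is $0$ or some $w_{r'}$ with $r'>r$. Replace it by $w_r$. All of these vectors are orthogonal to the $u$-part of the price.
\end{proof}

\begin{lemma}\label{LemValues}
We have $\zeta^{LD}=-1$ for $\mathcal I_1$ and $\zeta^{LD}=0$ for $\mathcal I_0$. For large $n$, both instances satisfy~\eqref{Bounds} with $\Lambda=n$.
\end{lemma}
\begin{proof}
Call the root \emph{active}, and also every chosen child of an active node. At active nodes set $\lambda=1$, set each slot to its address, and set $u=0$. Set all other variables to zero. Every block then sees $0$ or its final point, so this solution is feasible in $\mathcal I_1$ and has cost $-1$. Since $\phi(0)=-1$, the multiplier $\omega=0$ is optimal for $\mathcal I_1$.

In $\mathcal I_0$ the zero solution is feasible, so it suffices to find $\omega\in Z^\perp$ with $\phi(\omega)\ge0$. For the slot $\xi$ of node $v$ with label $t$, define the linear forms
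\[
D_{v,t}:=\lambda_v-\ip{\alpha_t}\xi/h,\qquad U_v:=4D_{v,t_0(v)}-D_{v,t_1(v)}.
\]
Consider an answer with $\lambda_v=1$. If $\alpha_t$ had already been drawn, then $D_{v,t}=0$. Otherwise (G1) gives $|D_{v,t}-1|\le\rho^2/h\le1/(8k)$. So an answer of the cap or a router with $\lambda_v=1$ satisfies
\begin{equation}\label{Cases}
U_v\in[2,5],\qquad U_v\in[-\tfrac98,-\tfrac78],\qquad\text{or}\qquad U_v=0,
\end{equation}
according as it was given before, during or after the interval of $v$.

Let $c_v:=2(2/s)^{\operatorname{depth}(v)}$. Blocks at inactive nodes get the multiplier zero. At an active node $v$, the multipliers are the coefficient vectors of the following forms:
\begin{align*}
\text{cap:}\quad&-c_vU_v,\\
\text{router:}\quad&c_v\Big(U_v-\frac2s\sum_{v'\text{ chosen child of }v}U_{v'}\Big),\\
\text{link of time }t:\quad&c_v\,4^{(t_1(v)-t)/k}\big(4^{1/k}D_{v,t-1}-D_{v,t}+2\ip gu\big),\\
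\text{anchor:}\quad&\text{minus the sum of the $u$-terms of the links at $v$}.
\end{align*}
Here each link uses its own vector $g$. When all copies agree, the forms of the links and the anchor at an active leaf $v$ telescope to $c_vU_v$. All forms then cancel along the tree. Hence $\omega\in Z^\perp$.

It remains to check that cost plus form is nonnegative at every nonzero answer. For the cap, \eqref{Cases} gives at least $-1+\frac74>0$.

For a router, consider the expression in parentheses. A chosen child whose segment has not begun contributes only if the answer gave it $\lambda=1$. By (G3) and~\eqref{Cases}, such children together subtract at most $\frac2s\cdot5\cdot\frac s{16}=\frac58$. Before the interval of $v$, the expression is therefore at least $2-\frac58$. During the interval, finished segments contribute zero, and the $s$ chosen children of the current segment add at least $\frac74$. The expression is then at least $-\frac98+\frac74-\frac58=0$. After the interval it is zero.

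For a link, again consider the expression in parentheses. Before phase $t$, (G2) gives $|\ip gu|\le2\rho^2/h\le1/(4k)$. Since $4^{1/k}\ge1+1/k$, the expression is at least
\[
\Big(1+\frac1k\Big)\Big(1-\frac1{8k}\Big)-\Big(1+\frac1{8k}\Big)-\frac1{2k}>0 .
\]
During phase $t$, we have $D_{v,t-1}=0$, $D_{v,t}\le\frac98$ and $\ip gu=1$, so it is positive. After phase $t$ it is zero. In all of these cases, a repeated answer is classified by the moment at which it was first given. Thus $\phi(\omega)\ge0$.

Finally, every point of $X_i$ has norm at most $\sqrt n$, because $\rho^2\le h\le n_u$. The multiplier of an anchor has norm $O(k)$, and all other multipliers have coordinates bounded by an absolute constant. So $\norm{\omega_i}=O(\sqrt n)$.
\end{proof}

\begin{proposition}\label{PropLower}
Under~\eqref{Params} and for large $n$, we have $R(m,n,n,1/3)\ge Pk\ell^T$.
\end{proposition}
\begin{proof}
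Suppose that a method needs fewer rounds. Append one round that evaluates $\phi$ at its output. By Lemma~\ref{LemValid}, the extended method has a run that is valid for both $\mathcal I_0$ and $\mathcal I_1$, so it computes the same value for both. By Lemma~\ref{LemValues}, this value would be both at least $-1/3$ and at most $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(b) and (c)]
Let $k_0=\lfloor h/(8\rho^2)\rfloor$. For (b) we may assume $m\le n$, since idle scenarios can be added. Then $k_0=\Theta(\sqrt n/\ln n)$. Apply Proposition~\ref{PropLower} with $T=0$ and $k=\min\{m-2,k_0\}$.

For (c), we have $k_0=\Theta(\sqrt n/\ln(mn))$. If $m<4k_0$, the choice just made gives $\Omega(mn)$ rounds. Otherwise let
\[
k=k_0,\qquad T=\lceil3\ln m/\ln n\rceil,\qquad \beta=(m/(4k))^{1/T}\le n^{1/3}.
\]
If $\beta\ge96s$, take $\ell=\lfloor(\beta/(96s))^{1/2}\rfloor\ge(\beta/(384s))^{1/2}$. Then $\Delta\le\beta$, and~\eqref{Params} holds because $n\ge C\ln^6(mn)$. If $\beta<96s$, use the instance of depth zero instead. In both cases the number of rounds is at least
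\[
Pk\Big(\frac\beta{384s}\Big)^{T/2}=\frac{P\sqrt{km}}{2\,(384s)^{T/2}}\ge\frac{n^{5/4}\sqrt m}{(C\ln(mn))^{(T+1)/2}} .
\]
Since $(T+1)/2\le1+3\ln m/(2\ln n)$, this proves (c).
\end{proof}

\section{Conclusion and future work}\label{SecConclusion}

For polynomially many blocks, deterministic Lagrangian decomposition needs about $\min\{mn,n^{5/4}\sqrt m\}$ rounds, and that many suffice. With up to about $\sqrt n$ blocks, neither parallel subproblem solves nor a separate model of each block gives more than a logarithmic-factor gain in the worst case. Beyond that threshold, the attainable speedup grows as the square root of the number of blocks. This is compatible with the experiments in~\cite{Boland}, which measure time per iteration. The limit found here is on the number of iterations.

Several questions remain open.
\begin{enumerate}
\item Our hard sets are built from the answers given to one fixed method, so the lower bound does not cover randomized methods. Randomization may reduce the number of rounds.
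\item For two-stage problems with $m\gg\sqrt n$, part (b) gives only about $n^{3/2}$ rounds. The larger bound in part (c) uses more stages.
\item The lower bound is proved at inverse polynomial relative accuracy. We do not know whether the factor $\ln(1/\epsilon)$ in part (a) is needed at much higher accuracy.
\item It would be valuable to attain the optimal number of rounds with a master problem as cheap and as easily distributed as that of SDM-GS-ALM.
\end{enumerate}

\appendix
\section{Technical lemmas}\label{App}

\begin{lemma}[Known results]\label{LemTools}
\leavevmode
\begin{enumerate}
\item[(i)] (Grothendieck's inequality, with the constant of~\cite{Krivine}.) Let $\nu$ be a finite measure on a compact set, and let $k$ be a continuous kernel. Suppose that $\iint k(w,w')\psi(w)\psi'(w')\,d\nu\,d\nu\le A$ for all measurable $\psi,\psi'$ with values in $[-1,1]$. Then $\iint k(w,w')\ip{\Psi(w)}{\Psi'(w')}\,d\nu\,d\nu\le1.8A$ for all continuous maps $\Psi,\Psi'$ into a Euclidean unit ball.
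\item[(ii)] (\cite[Lemma~1]{BubeckEldan}.) Every interior point of a convex body is the barycenter of a probability density proportional to $e^{\ip\theta w}$ on that body, for some $\theta$.
\item[(iii)] (Gr\"unbaum's inequality; see~\cite{LovaszVempala}.) A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its barycenter.
\item[(iv)] If $w$ is uniform on the unit sphere of $\R^D$, then $\mathbb E\,e^{\ip wy}\le e^{\norm y^2/(2D)}$.
\end{enumerate}
\end{lemma}

Part (i) follows from the usual matrix statement by taking fine partitions. Its use to bound quantities like~\eqref{DefV} is familiar from~\cite{AlonNaor}. Part (iv) follows by comparing even moments with those of a Gaussian of covariance $I/D$.

\begin{lemma}\label{LemGap}
Let $\pi$ be any probability measure, and let $H(\nu\,|\,\pi)$ and $H(\nu^+|\,\pi)$ be finite. For every measurable set $A$,
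\[
H(\nu\,|\,\pi)+H(\nu^+|\,\pi)-2H\big(\tfrac12(\nu+\nu^+)\,\big|\,\pi\big)\ge\tfrac12\big(\nu(A)-3\nu^+(A)\big).
\]
\end{lemma}
\begin{proof}
Let $x,y\ge0$ with $x+y>0$. Pinsker's inequality for the two-point distributions $(x,y)/(x+y)$ and $(\frac12,\frac12)$ gives
\[
x\ln x+y\ln y-(x+y)\ln\frac{x+y}2\ge\frac{(x-y)^2}{2(x+y)}\ge\frac{(x-3y)_+}2 .
\]
Apply this to the two densities and integrate with respect to $\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AlonNaor} N. Alon, A. Naor: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35, 787--803 (2006)

\bibitem{BalkanskiSinger} E. Balkanski, Y. Singer: Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880 (2018)

\bibitem{BaranyFuredi} I. B\'ar\'any, Z. F\"uredi: Computing the volume is difficult. Discrete Comput. Geom. 2, 319--326 (1987)

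\bibitem{FWPH} N. Boland, J. Christiansen, B. Dandurand, A. Eberhard, J. Linderoth, J. Luedtke: Combining progressive hedging with a Frank--Wolfe method to compute Lagrangian dual bounds in stochastic mixed-integer programming. arXiv:1702.00880 (2017)

\bibitem{Boland} N. Boland, J. Christiansen, B. Dandurand, A. Eberhard, F. Oliveira: A parallelizable augmented Lagrangian method applied to large-scale non-convex-constrained optimization problems. arXiv:1702.00526 (2017)

\bibitem{BubeckEldan} S. Bubeck, R. Eldan: The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587 (2014)

\bibitem{BubeckEtAl} S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, A. Sidford: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)

\bibitem{CaroeSchultz} C.C. Car{\o}e, R. Schultz: Dual decomposition in stochastic integer programming. Oper. Res. Lett. 24, 37--45 (1999)

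\bibitem{Csiszar} I. Csisz\'ar: $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3, 146--158 (1975)

\bibitem{DiakonikolasGuzman} J. Diakonikolas, C. Guzm\'an: Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903 (2018)

\bibitem{Dong} S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)

\bibitem{Dubois} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach: Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637 (2026)

\bibitem{Ghadiri} M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye: Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146 (2024)

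\bibitem{Gidel} G. Gidel, F. Pedregosa, S. Lacoste-Julien: Frank--Wolfe splitting via augmented Lagrangian method. arXiv:1804.03176 (2018)

\bibitem{Kothari} H. Kothari, J. Luedtke, L. Marshall: Aggregated column generation for two-stage stochastic mixed-integer programs. arXiv:2610.19181 (2026)

\bibitem{Krivine} J.-L. Krivine: Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. Adv. Math. 31, 16--30 (1979)

\bibitem{Langford} J. Langford, J. Shawe-Taylor: PAC-Bayes and margins. Advances in Neural Information Processing Systems 15 (2002)

\bibitem{LovaszVempala} L. Lov\'asz, S. Vempala: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307--358 (2007)

\bibitem{Lubin} M. Lubin, K. Martin, C.G. Petra, B. Sand{\i}k\c{c}{\i}: On parallelizing dual decomposition in stochastic integer programming. Oper. Res. Lett. 41, 252--258 (2013)

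\bibitem{Necoara} I. Necoara, J.A.K. Suykens: An interior-point Lagrangian decomposition method for separable convex optimization. arXiv:1302.3136 (2013)

\bibitem{Nemirovski} A. Nemirovski: On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451--463 (1994)

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{NN} Yu. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)

\bibitem{Sion} M. Sion: On general minimax theorems. Pacific J. Math. 8, 171--176 (1958)

\bibitem{ZhangSun} S. Zhang, X.A. Sun: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278 (2020)

\end{thebibliography}

\end{document}
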